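# The Optimal Number of Linear Minimizations for Solving Lipschitz Variational Inequality Problems with a Minty Solution in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feasible inexact projection methods solve a variational inequality by two nested loops, with extragradient steps outside and Frank–Wolfe steps inside. This paper determines how many linear minimizations the problem requires. Let the feasible set be closed and convex with diameter at most $D$, let the operator be $L$-Lipschitz continuous, and let a Minty solution exist. With constant tolerances, the nested method reaches Stampacchia gap $\varepsilon$ after $O((LD^2/\varepsilon)^2)$ operator evaluations and $O((LD^2/\varepsilon)^4)$ linear minimizations. The main result is that both orders are optimal for small $\varepsilon$ in infinite-dimensional Hilbert space. The lower bound covers every deterministic or randomized method that accesses the set through linear minimization and has a finite query budget, however large. Infeasible queries and parallel batches are allowed. If the operator is also $\nu$-hypomonotone, $0<\nu\le L$, and a Minty solution lies within distance $R\le D$ of the starting point, the optimal number of linear minimizations is of order $(\nu RD/\varepsilon)^2(LD^2/\varepsilon)^2$ for all sufficiently small $\varepsilon$. The hard instances are smooth saddle point problems. No lower bound is asserted for the subclass of quasimonotone operators.

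**Keywords:** variational inequality problem, inexact projection, Minty solution, linear minimization oracle, lower complexity bound

## 0 Introduction

Let $C$ be a nonempty, bounded, closed and convex subset of a real Hilbert space $H$, and let $F:H\to H$ be continuous. The variational inequality problem (VIP) asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge 0,\quad \forall y\in C \tag{1}$$

A Minty solution is a point $x\in C$ with

$$\langle F(y),y-x\rangle\ge 0,\quad \forall y\in C \tag{2}$$

The solution sets of (1) and (2) are written $S$ and $S_{\mathrm D}$, and $S_{\mathrm D}\subset S$. Accuracy is measured by the Stampacchia gap

$$V(x)=\max_{y\in C}\langle F(x),x-y\rangle$$

A point $x\in C$ with $V(x)\le\varepsilon$ is called an $\varepsilon$-solution.

The standard method for Lipschitz operators is the extragradient method of Korpelevich [1]:

$$\varrho_t=P_C(\xi_t-\lambda F(\xi_t)),\qquad \xi_{t+1}=P_C(\xi_t-\lambda F(\varrho_t))$$

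Dang and Lan [2] showed that it needs $O(\varepsilon^{-2})$ iterations under a Minty condition, without monotonicity. In finite dimension, Anagnostides et al. [3] obtained a polynomial-time algorithm whenever $S_{\mathrm D}\ne\emptyset$.

On many sets a projection is expensive, while a linear function is easy to minimize. Díaz Millán, Ferreira and Ugon [4] therefore replaced both projections by feasible inexact ones, computed by the Frank–Wolfe (FW) algorithm. Chu, Liu and Wang [5] carried this scheme over to Hilbert space, for quasimonotone operators with $S_{\mathrm D}\ne\emptyset$. Their basic estimate, Lemma 8 of Ref. [5], uses the Minty solution and Lipschitz continuity but not quasimonotonicity. These works study convergence of the iterates. They leave open how much the inexact projections cost in total, and whether another method could cost less.

A direct count gives $\varepsilon^{-2}$ outer steps with $\varepsilon^{-2}$ FW steps each. This product looks wasteful, because consecutive projections are close to each other, and it can be avoided in neighbouring problems:

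- For nonsmooth convex minimization, Thekumparampil et al. [6] reduced the same product $\varepsilon^{-4}$ to $\varepsilon^{-2}$.
- If $F$ is the gradient of a smooth nonconvex function, $O(\varepsilon^{-2})$ linear minimizations suffice [7].
- For monotone problems, Refs. [8-9] give bounds of order $\varepsilon^{-2}$ for the weaker dual gap.

Recent work treats FW methods for monotone VIPs [10-12] and for minimax problems [13]. The earlier lower bounds known to us for Lipschitz VIPs with a Minty solution come from convex problems and have order at most $\varepsilon^{-2}$ [14-15].

This paper proves that under the Minty condition the product cannot be avoided. Let $F$ be $L$-Lipschitz continuous, let $\operatorname{diam}C\le D$, and let a Minty solution lie within distance $R\le D$ of the starting point. Let $\nu\in(0,L]$ be such that $F+\nu I$ is monotone on $C$; the value $\nu=L$ is always admissible. Put

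$$K=\frac{LD^2}{\varepsilon},\qquad K_\nu=\frac{\nu RD}{\varepsilon} \tag{3}$$

The results are as follows.

1) For $K_L\ge1$, the inexact extragradient method with constant tolerances finds an $\varepsilon$-solution with $O(K_L^2)$ evaluations and $O(K_L^2K^2)$ linear minimizations (Theorem 1).

2) For $K_\nu\ge1$, a regularized version needs $O\big((K_\nu^2+\log^3(2L/\nu))K^2\big)$ linear minimizations (Theorem 2).

3) If $H$ is infinite-dimensional and $K_\nu$ exceeds an absolute constant, every randomized method with a finite query budget needs $\Omega(K_\nu^2)$ evaluations and $\Omega(K_\nu^2K^2)$ linear minimizations in the worst case. This remains true when a parallel batch is counted as one call (Theorem 3).

The third statement is the main result. It shows that on this class no warm start, inner solver or single-loop redesign improves the order $\varepsilon^{-4}$. It also shows that, in terms of linear minimizations, these problems are strictly harder than smooth nonconvex minimization. The hard operators are not required to be quasimonotone, so the lower bound concerns a larger class than that of Ref. [5].

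Several known ideas enter the proofs. The lower bound uses the fact that the barycenter of a simplex has no sparse approximation [14-15], a randomly embedded nonconvex chain in the manner of Carmon et al. [16], and small decreasing offsets that fix the order of discovery, as in Nemirovski [17]. The new part is a set and an operator that make these two difficulties multiply while keeping a Minty solution and a large gap. Theorem 2 uses inexact proximal steps, as in Liu et al. [18], and recursive regularization [19-20].

Section 1 collects definitions and auxiliary facts. Section 2 proves the upper bounds. Section 3 constructs the worst-case example and proves the lower bound. Section 4 concludes.

## 1 Preliminaries

Throughout, $\operatorname{diam}C\le D$ and $s_+=\max\{s,0\}$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in the results of this paper are absolute. A *linear minimization* takes $d\in H$ and returns a minimizer of $\langle d,\cdot\rangle$ over $C$. Such a minimizer exists by weak compactness.

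**Definition 1** For $a\in C$, $\tau\in H$ and $\gamma,\eta\ge0$, let

$$P_C^{\gamma,\eta}(a,\tau)=\big\{l\in C:\ \langle\tau-l,\varpi-l\rangle\le\gamma\|l-a\|^2+\eta,\ \forall\varpi\in C\big\} \tag{4}$$

For $\eta=0$ this is the feasible inexact projection of Refs. [4-5]. The term $\eta$ keeps the inner loop from working to an accuracy that is not needed.

The FW procedure starts at $\pi_0=a$. At step $k$ it finds a minimizer $s_k$ of $\langle\pi_k-\tau,\cdot\rangle$ over $C$ and computes $w_k=\langle\pi_k-\tau,\pi_k-s_k\rangle$. If $w_k\le\gamma\|\pi_k-a\|^2+\eta$, it returns $\pi_k$. Otherwise $\pi_{k+1}$ is the point of the segment $[\pi_k,s_k]$ nearest to $\tau$. The next lemma is standard (compare Refs. [4, 14]).

**Lemma 1** (a) Every $l\in P_C^{\gamma,\eta}(a,\tau)$ satisfies $\|l-P_C\tau\|^2\le\gamma\|l-a\|^2+\eta$.

(b) If $0<\eta\le D^2$, the FW procedure returns a point of $P_C^{\gamma,\eta}(a,\tau)$ after at most $6D^2/\eta$ linear minimizations.

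**Proof:** (a) Take $\varpi=P_C\tau$ in Eq. (4) and add $\langle\tau-P_C\tau,l-P_C\tau\rangle\le0$.

(b) The stopping test is exactly the condition in Eq. (4). Let $e_k=\frac12\|\pi_k-\tau\|^2-\frac12\|P_C\tau-\tau\|^2$. Then $0\le e_k\le w_k$, and

$$e_{k+1}\le e_k-\alpha w_k+\alpha^2D^2/2,\quad\forall\alpha\in[0,1]$$

The choice $\alpha=2/(k+2)$ gives $e_k\le2D^2/(k+2)$ for $k\ge1$ by induction. Hence $e_m<\eta$ for $m=\lceil2D^2/\eta\rceil$. The choice $\alpha=\eta/D^2$ shows that each failed test lowers $e_k$ by at least $\eta^2/(2D^2)$. So the tests with $m\le k<2m$ cannot all fail, and at most $2m\le6D^2/\eta$ calls are made. ∎

**Lemma 2** Let $G$ be $\ell$-Lipschitz continuous and $\delta$-strongly monotone on $C$. Then the VIP for $G$ has a unique solution $z$, and $\langle G(y),y-z\rangle\ge\delta\|y-z\|^2$ for all $y\in C$.

**Proof:** The solutions are the fixed points of the contraction $y\mapsto P_C(y-\delta\ell^{-2}G(y))$. The inequality follows from strong monotonicity and $\langle G(z),y-z\rangle\ge0$. ∎

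**Lemma 3** (Lemma 2.2 of Ref. [21]) Let $e$ be uniformly distributed on the unit sphere of an $n$-dimensional subspace. For every fixed vector $w$ and every $s\in(0,1)$,

$$\Pr\{|\langle w,e\rangle|>s\|w\|\}\le2\exp(-ns^2/2)$$

**Definition 2** An *instance* consists of $C$, $F$, a starting point in $C$, and a rule that selects the answer to each linear minimization. A *method* is given the starting point and the numbers $L,\nu,R,D,\varepsilon$, and works in rounds.

- In an *operator round* it evaluates $F$ at a finite batch of arbitrary points of $H$.
- In a *linear round* it performs a finite batch of linear minimizations with arbitrary directions.

Its decisions, queries and output are measurable functions of a random seed and of the answers in earlier rounds. Its total number of queries is at most some finite $Q$, which may depend on $L,\nu,R,D,\varepsilon$ in any way.

In particular, the queries and the output need not lie in the span or the convex hull of earlier answers.

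## 2 Convergence Analysis

We work under the following assumptions, with $0<R\le D$ and $0<\nu\le L$.

(A1) $C$ is nonempty, closed and convex, and $\operatorname{diam}C\le D$.

(A2) $F:H\to H$ is $L$-Lipschitz continuous.

(A3) Some $z^*\in S_{\mathrm D}$ lies within distance $R$ of the starting point.

(A4) $F$ is $\nu$-hypomonotone on $C$, that is, $\langle F(x)-F(y),x-y\rangle\ge-\nu\|x-y\|^2$ for $x,y\in C$.

For $\nu=L$, (A4) follows from (A2). The first algorithm is the scheme of Refs. [4-5] with the criterion (4). It is stated for a general operator $G$ because it will also be applied to regularizations of $F$.

**Algorithm 1**

Initialization: Take an operator $G$ that is $\ell$-Lipschitz continuous on $C$, a point $\xi_0\in C$, a constant $\gamma\in[0,1/24]$ and tolerances $\eta_t\in(0,D^2]$. Set $\lambda=1/(4\ell)$ and $t=0$.

Step 1: Compute $\varrho_t\in P_C^{\gamma,\eta_t}(\xi_t,\xi_t-\lambda G(\xi_t))$ by the FW procedure.

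Step 2: Compute $\xi_{t+1}\in P_C^{\gamma,\eta_t}(\xi_t,\xi_t-\lambda G(\varrho_t))$ by the FW procedure. Increase $t$ by one and return to Step 1.

By Lemma 1, iteration $t$ costs two evaluations and at most $12D^2/\eta_t$ linear minimizations. The first inequality below is a form of the basic estimate of Refs. [4-5] in which the relative errors are absorbed and need not be summable.

**Lemma 4** For all $z\in C$,

$$\|\xi_{t+1}-z\|^2\le\|\xi_t-z\|^2-\tfrac12\|\xi_t-\varrho_t\|^2-2\lambda\langle G(\varrho_t),\varrho_t-z\rangle+4\eta_t \tag{5}$$

$$\langle G(\varrho_t),\varrho_t-z\rangle\le4\ell\big(\eta_t+\tfrac43D\|\xi_t-\varrho_t\|\big) \tag{6}$$

**Proof:** Put $\alpha=\|\xi_t-\varrho_t\|$ and $\beta=\|\varrho_t-\xi_{t+1}\|$. Testing the condition of Step 2 at $z$ gives

$$\begin{aligned}\|\xi_{t+1}-z\|^2&=\|\xi_t-z\|^2-\|\xi_t-\xi_{t+1}\|^2+2\langle\xi_t-\xi_{t+1},z-\xi_{t+1}\rangle\\&\le\|\xi_t-z\|^2-\|\xi_t-\xi_{t+1}\|^2+2\lambda\langle G(\varrho_t),z-\xi_{t+1}\rangle+4\gamma(\alpha^2+\beta^2)+2\eta_t\end{aligned}$$

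Testing the condition of Step 1 at $\xi_{t+1}$, and using $\lambda\ell=1/4$, gives

$$\begin{aligned}-\|\xi_t-\xi_{t+1}\|^2+2\lambda\langle G(\varrho_t),\varrho_t-\xi_{t+1}\rangle&=-\alpha^2-\beta^2+2\langle\xi_t-\lambda G(\varrho_t)-\varrho_t,\xi_{t+1}-\varrho_t\rangle\\&\le-\alpha^2-\beta^2+2\gamma\alpha^2+2\eta_t+\alpha\beta/2\end{aligned}$$

Since $\alpha\beta/2\le(\alpha^2+\beta^2)/4$ and $\gamma\le1/24$, these two estimates yield (5). Next,

$$\lambda\langle G(\varrho_t),\varrho_t-z\rangle=\langle\xi_t-\lambda G(\xi_t)-\varrho_t,z-\varrho_t\rangle+\langle\xi_t-\varrho_t-\lambda(G(\xi_t)-G(\varrho_t)),\varrho_t-z\rangle$$

The right side is at most $\gamma\alpha^2+\eta_t+\frac54\alpha D$. As $\alpha\le D$, inequality (6) follows. ∎

**Lemma 5** Let $G$ and $z$ be as in Lemma 2, with $\delta\le\ell$, and let $r>0$. With suitable tolerances, Algorithm 1 finds a point of $C$ within distance $r$ of $z$ after at most $3072(\ell D/(\delta r))^2$ linear minimizations.

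**Proof:** Put $\theta=\ell/\delta$, $q=1-1/(8\theta)$ and $\eta_t=D^2q^t/(32\theta)$. By Lemma 2,

$$\tfrac12\|\xi_t-\varrho_t\|^2+2\lambda\langle G(\varrho_t),\varrho_t-z\rangle\ge\frac{\|\xi_t-\varrho_t\|^2+\|\varrho_t-z\|^2}{2\theta}\ge\frac{\|\xi_t-z\|^2}{4\theta}$$

Inequality (5) and induction then give $\|\xi_t-z\|^2\le D^2q^t$. Stop at the first $n$ with $D^2q^n\le r^2$. If $n=0$ there is no cost. Otherwise the cost is at most

$$\sum_{t<n}384\,\theta q^{-t}\le3072\,\theta^2q^{-(n-1)}\le3072\,\theta^2D^2/r^2$$

This is the stated bound. ∎

**Theorem 1** Assume (A1)-(A3) and $K_L\ge1$. Put $r=\varepsilon/(6LD)$. Run Algorithm 1 from the starting point with $G=F$, $\ell=L$ and $\eta_t=r^2/16$, and stop when $\|\xi_t-\varrho_t\|\le r$. Then $\varrho_t$ is an $\varepsilon$-solution. The run uses $O(K_L^2)$ evaluations and $O(K_L^2K^2)$ linear minimizations.

**Proof:** Take $z=z^*$ in (5). Each iteration that does not stop lowers $\|\xi_t-z^*\|^2$ by at least $r^2/4$. Hence there are at most $4R^2/r^2+1\le145K_L^2$ iterations. Each costs at most $192D^2/r^2=O(K^2)$ linear minimizations. At the last one, (6) and $r\le D$ give

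$$V(\varrho_t)\le4L\big(\tfrac1{16}+\tfrac43\big)rD\le\varepsilon$$

as required. ∎

When $\nu$ is much smaller than $L$, the factor $K_L^2$ can be reduced.

**Algorithm 2**

Initialization: Let $x$ be the starting point. Set $r=\varepsilon/(34\nu D)$, $k=\lceil48L/\nu\rceil$, $\omega=k\nu/(6L)$ and $J=\lceil\log_2(2L/\nu)\rceil$.

Step 1: Run $k$ iterations of Algorithm 1 from $\xi_0=x$ for $G_0=F+2\nu(\cdot-x)$, with $\ell=3L$ and $\eta_t=r^2/k$. Put $\Delta=\frac1k\sum_{t<k}\|\varrho_t-x\|^2$.

Step 2: If $\Delta>r^2$, replace $x$ by $\big(\xi_k+\frac\omega k\sum_{t<k}\varrho_t\big)/(1+\omega)$ and return to Step 1.

Step 3: For $j=1,\dots,J$, use Lemma 5 with $\ell=11L$ and $\delta=2^{j-1}\nu$ to find $x_j\in C$ within distance $r_j=r/(2^jJ)$ of the solution of the VIP for $G_{j-1}$. Set $G_j=G_{j-1}+2^j\nu(\cdot-x_j)$.

Step 4: Perform Step 1 of Algorithm 1 from $x_J$, with $G=F$, $\ell=L$ and tolerance $(\nu r/L)^2$. Output the resulting point $\varrho$.

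**Theorem 2** Assume (A1)-(A4) and $K_\nu\ge1$. Algorithm 2 outputs an $\varepsilon$-solution after

$$O\big((K_\nu^2+\log^3(2L/\nu))K^2\big)$$

linear minimizations and at most as many evaluations.

**Proof:** Note that $\omega\ge8$ and $r\le D$, and that $2\lambda\nu=\omega/k$ in Step 1. Every evaluation is followed by a linear minimization, so only the latter need to be counted.

*Cost of Steps 1 and 2.* Since $z^*\in S_{\mathrm D}$,

$$\langle G_0(\varrho_t),\varrho_t-z^*\rangle\ge\nu\big(\|\varrho_t-x\|^2+\|\varrho_t-z^*\|^2-\|x-z^*\|^2\big)$$

Summing (5) over $t<k$ therefore gives

$$\|\xi_k-z^*\|^2+\frac\omega k\sum_{t<k}\|\varrho_t-z^*\|^2\le(1+\omega)\|x-z^*\|^2-\omega\Delta+4r^2$$

By convexity, each replacement in Step 2 lowers $\|x-z^*\|^2$ by at least $(\omega-4)r^2/(\omega+1)\ge4r^2/9$. So Step 1 is executed $O(1+R^2/r^2)=O(K_\nu^2)$ times. Each execution costs at most $12k^2D^2/r^2=O(K^2)$.

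*Cost of Steps 3 and 4.* We have $2L\le2^J\nu<4L$. By (A4), each $G_j$ is $2^j\nu$-strongly monotone on $C$, and it is $11L$-Lipschitz continuous. Thus Lemma 5 applies, and each of the $J$ stages costs $O(J^2K^2)$. Step 4 costs $O(K^2)$.

*Accuracy.* Let $z_j$ solve the VIP for $G_j$. In the last execution of Step 1, sum (5) with $z=z_0$ and use Lemma 2. This gives

$$\frac\omega k\sum_{t<k}\|\varrho_t-z_0\|^2\le\|x-z_0\|^2+4r^2$$

Since $\Delta\le r^2$,

$$\|x-z_0\|^2\le2\Delta+\frac2k\sum_{t<k}\|\varrho_t-z_0\|^2\le3r^2+\tfrac14\|x-z_0\|^2$$

Hence $\|x-z_0\|\le2r$.

For $j\ge1$, Lemma 2 gives $\langle G_{j-1}(z_j),z_j-z_{j-1}\rangle\ge0$. Adding $\langle G_j(z_j),z_{j-1}-z_j\rangle\ge0$ yields $\langle z_j-x_j,z_{j-1}-z_j\rangle\ge0$. Therefore

$$\|z_j-x_j\|^2+\|z_j-z_{j-1}\|^2\le\|x_j-z_{j-1}\|^2\le r_j^2$$

It follows that $\|z_J-x_j\|\le2r_j$ and $\|z_J-x\|\le3r$, and so

$$\|G_J(z_J)-F(z_J)\|\le6\nu r+\sum_{j=1}^J2^j\nu\cdot2r_j=8\nu r$$

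Put $s=\nu r/L$ and $\bar\varrho=P_C(x_J-F(x_J)/(4L))$. We have $\|x_J-z_J\|\le r_J\le s/2$ and $z_J=P_C(z_J-G_J(z_J)/(4L))$. Since $P_C$ is nonexpansive,

$$\|\bar\varrho-x_J\|\le\tfrac94\|x_J-z_J\|+2s\le\tfrac{25}8s$$

Lemma 1(a) gives $\|\varrho-\bar\varrho\|\le\frac14\|\varrho-x_J\|+s$. Hence $\|\varrho-x_J\|\le\frac{11}2s$, and (6) yields

$$V(\varrho)\le4L\big(s^2+\tfrac{22}3Ds\big)\le34LDs=\varepsilon$$

This completes the proof. ∎

**Remark 1** Both algorithms evaluate $F$ only on $C$. Theorem 1 uses no quasimonotonicity, no weak continuity and no condition on the zeros of $F$. It concerns approximate solutions, whereas Ref. [5] uses such assumptions to study weak convergence of the whole sequence.

## 3 Worst-Case Example

The example consists of $T$ blocks with $M$ vertices each. A linear minimization discovers at most one new vertex and cannot enter a new block. The operator points to the next block only after a third of the current block has been discovered. The gap remains at least of order $M^{-1/2}$ until the last block is reached.

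**Example 1** Let $H=H_0\times H_0$. Fix integers $T\ge2$ and $M$, and a real number $\kappa\ge1$, with $\kappa^2T\le M$. Put

$$h=\frac1{\sqrt M},\qquad\delta=\frac1{24T},\qquad\sigma=\frac1{150TM^2}$$

Take $m=TM+T+1$ orthonormal vectors of $H_0$, named $u_t$ $(1\le t\le T+1)$ and $v_{t,i}$ $(1\le t\le T,\ 1\le i\le M)$.

*The set.* For $t\le T$ define

$$c_t=\frac1M\sum_iv_{t,i}+hu_t,\qquad\zeta_t=\frac1M\sum_iv_{t,i}-hu_t,\qquad s_{t,i}=\sum_{\tau<t}c_\tau+hu_t+v_{t,i}$$

and put

$$x^*=\sum_{t\le T}c_t+\frac h4u_{T+1},\qquad y^*=2\kappa\Big(\sum_{t\le T}\zeta_t-hu_{T+1}\Big),\qquad z^*=(x^*,y^*)$$

Direct calculation gives

$$\|\zeta_t\|^2=2h^2,\quad\|s_{t,i}\|^2\le3,\quad\|x^*\|^2\le\frac{3T}M\le3,\quad\|y^*\|^2\le\frac{12\kappa^2T}M\le12 \tag{7}$$

$$\langle\zeta_\tau,s_{t,i}\rangle=\langle\zeta_\tau,x^*\rangle=0\quad\text{for all }\tau,t,i \tag{8}$$

Let $B_{t,i}\subset H_0$ be the closed ball with center $s_{t,i}$ and radius $5\sigma\big(TM+1-(t-1)M-i\big)$. In lexicographic order these radii decrease in steps of $5\sigma$, from $h^2/30$ to $5\sigma$.

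The *pieces* are, in this order, the point $0$, the balls $B_{t,i}$, and the point $x^*$. Let $X$ be their convex hull. It is closed, being the convex hull of finitely many weakly compact convex sets. Set

$$Y=\{y\in H_0:\|y\|\le5\},\qquad C=X\times Y$$

The starting point is $0$. A linear minimization acts separately on the two factors, and a zero direction is answered by $0$. Over $X$, a nonzero direction is answered by the minimizer in the first piece that attains the minimum.

*The operator.* Fix once and for all a nonincreasing $C^2$ function $\chi$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. Put

$$p(b)=\chi(b)\big(1+(b-\delta)_+\big),\qquad\psi(a)=\big(1-(|a|-\delta)_+\big)_+,\qquad\Psi(a)=\int_a^\infty\psi(a')\,da'$$

For $y\in H_0$ define

$$a_t=\frac{\langle y,u_t\rangle}{\kappa h},\qquad b_{t,i}=\frac{M\langle y,v_{t,i}\rangle}\kappa,\qquad q_t=1-\frac1M\sum_i\chi(b_{t,i})$$

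The number $q_t\in[0,1]$ measures the progress of $y$ in block $t$. With $q_0=1$ and $q_{T+1}=0$, put

$$g_t=\chi(q_{t-1})(1-q_t),\qquad1\le t\le T+1$$

Let $w_t=1$ for $t\le T$ and $w_{T+1}=1/4$. Define

$$\varphi(y)=\kappa h^2\Big[\sum_{t=1}^{T+1}w_t\big(a_t+g_t\Psi(a_t)\big)+\frac1M\sum_{t,i}\int_0^{b_{t,i}}(1-p(b))\,db\Big]$$

$$F(x,y)=\big(y,\ \nabla\varphi(P_Yy)-x\big) \tag{9}$$

On $C$ this is the operator of the saddle point problem $\min_{x\in X}\max_{y\in Y}\{\langle x,y\rangle-\varphi(y)\}$. Differentiation gives

$$\nabla\varphi(y)=h\sum_{t=1}^{T+1}w_t\big(1-g_t\psi(a_t)\big)u_t+\frac1M\sum_{t,i}\big(1-p(b_{t,i})-r_{t,i}\big)v_{t,i} \tag{10}$$

where

$$r_{t,i}=|\chi'(b_{t,i})|\Big(\chi(q_{t-1})\Psi(a_t)+w_{t+1}|\chi'(q_t)|(1-q_{t+1})\Psi(a_{t+1})\Big)\ge0 \tag{11}$$

Equivalently,

$$x^*-\nabla\varphi(y)=h\sum_{t=1}^{T+1}w_tg_t\psi(a_t)u_t+\frac1M\sum_{t,i}\big(p(b_{t,i})+r_{t,i}\big)v_{t,i} \tag{12}$$

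**Lemma 6** We have $\operatorname{diam}C\le11$, $z^*\in C$ and $\|z^*\|\le4\kappa\sqrt{T/M}$. There is an absolute constant $\Lambda$ such that $F$ is $\Lambda$-Lipschitz continuous on $H$ and $(\Lambda/\kappa)$-hypomonotone on $C$.

**Proof:** By (7), $X$ lies in the ball of radius $2$ about the origin, and the first three claims follow. The map $(x,y)\mapsto(y,-x)$ is a skew isometry and $P_Y$ is nonexpansive. It therefore suffices to show that $\nabla\varphi$ is $O(1/\kappa)$-Lipschitz continuous.

The terms $w_ta_t$ are linear. The part of $\varphi$ formed by the integrals has gradient coordinates $(1-p(b_{t,i}))/M$. This gradient is $O(1/\kappa)$-Lipschitz continuous because $p$ is $O(1)$-Lipschitz continuous.

It remains to treat the terms $\kappa h^2w_tg_t\Psi(a_t)$. We have $\nabla a_t=u_t/(\kappa h)$ and, for $1\le t\le T$, $\nabla q_t=-\kappa^{-1}\sum_i\chi'(b_{t,i})v_{t,i}$. These gradients have norm $O(1/(\kappa h))$ and Lipschitz constant $O(1/(\kappa h)^2)$. Moreover $0\le\Psi\le2$, and $\Psi'=-\psi$ is bounded by $1$ and $1$-Lipschitz continuous. So the function

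$$(a,q',q)\mapsto\chi(q')(1-q)\Psi(a)$$

has a bounded and Lipschitz continuous gradient on $\mathbb R\times[0,1]^2$, with absolute constants. By the chain rule, each term $\kappa h^2w_tg_t\Psi(a_t)$ has an $O(1/\kappa)$-Lipschitz gradient.

Terms whose indices have the same parity depend on mutually orthogonal groups of coordinates. Summing over $t$ therefore at most doubles the Lipschitz constant. ∎

**Lemma 7** The point $z^*$ belongs to $S_{\mathrm D}$.

**Proof:** For $z=(x,y)\in C$,

$$\langle F(z),z-z^*\rangle=\langle y^*,x-x^*\rangle+\langle x^*-\nabla\varphi(y),y^*-y\rangle \tag{13}$$

We show that both terms are nonnegative.

By (8), $\langle y^*,x^*\rangle=-\kappa h^2/2$ and $\langle y^*,s_{t,i}\rangle=0$. On every piece other than $x^*$ we thus have $\langle y^*,\cdot\rangle\ge-\sqrt{12}\,h^2/30>-\kappa h^2/2$. So $x^*$ minimizes $\langle y^*,\cdot\rangle$ over $X$, and the first term is nonnegative.

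At $y^*$, every $a_t$ equals $-2$ and every $b_{t,i}$ equals $2$. By Eq. (12), the second term is $\kappa h^2\Sigma$, where

$$\Sigma=\frac1M\sum_{t,i}\big(p(b_{t,i})+r_{t,i}\big)(2-b_{t,i})-\sum_{t=1}^{T+1}w_tg_t\psi(a_t)(a_t+2)$$

Three elementary facts bound $\Sigma$ from below.

- $r_{t,i}(2-b_{t,i})\ge0$, since $r_{t,i}=0$ for $b_{t,i}\ge2/3$.
- $p(b)(2-b)\ge(2-2\delta)\chi(b)$. This is clear for $b\le0$ and for $b\ge2/3$. In between it follows from $(1+b-\delta)(2-b)\ge2-2\delta$.
- $\psi(a)(a+2)\le2+\delta$. This is clear for $a\le\delta$ and for $a\ge1+\delta$. For $a=\delta+s$ with $0<s<1$, it reads $(1-s)(2+\delta+s)\le2+\delta$.

Consequently,

$$\Sigma\ge\sum_{t=1}^T\big[(2-2\delta)(1-q_t)-(2+\delta)g_t\big]-\frac{2+\delta}4\,g_{T+1}$$

*Case I:* $q_t\ge2/3$ for all $t\le T$. Then every $g_t$ vanishes, so $\Sigma\ge0$.

*Case II:* there is a first index $t_0\in\{1,\dots,T\}$ with $q_{t_0}<2/3$. Then $g_{t_0}=0$, so the bracket with index $t_0$ is at least $(2-2\delta)/3$. Every other bracket is at least $-3\delta$, because $g_t\le1-q_t$. Hence

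$$\Sigma\ge\frac{2-2\delta}3-3\delta(T-1)-\frac{2+\delta}4\ge\frac16-3\delta T=\frac1{24}$$

In both cases the right side of Eq. (13) is nonnegative. ∎

**Lemma 8** If $z=(x,y)\in C$ and $q_T<2/3$ at $y$, then $V(z)>h/5$.

**Proof:** By (7), the point $(x^*,y^*-e)$ lies in $C$ whenever $\|e\|\le1$. Testing the gap at these points and using Lemma 7, we obtain

$$V(z)\ge\langle F(z),z-z^*\rangle+\|\nabla\varphi(y)-x\|\ge\|x-\nabla\varphi(y)\|$$

Let $t\le T$ be the first index with $q_t<2/3$, so that $g_t=0$. By Eqs. (8) and (12), and since $p\ge\chi$,

$$-\langle\zeta_t,\nabla\varphi(y)\rangle=\frac1{M^2}\sum_i\big(p(b_{t,i})+r_{t,i}\big)\ge h^2(1-q_t)>\frac{h^2}3$$

Eq. (8) and the bound on the radii give $\langle\zeta_t,x\rangle\ge-\|\zeta_t\|h^2/30$. Therefore

$$\|x-\nabla\varphi(y)\|>\frac h{3\sqrt2}-\frac{h^2}{30}>\frac h5$$

which proves the lemma. ∎

We now describe what a query can reveal. A *state* is a pair $(t,j)$ with $1\le t\le T$ and $0\le j\le M$. In this state the *visible* vectors are

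$$u_\tau\ (\tau\le t),\qquad v_{\tau,i}\ (\tau<t,\ 1\le i\le M),\qquad v_{t,1},\dots,v_{t,j}$$

The rest of the $m$ vectors are *hidden*. Let $\Pi$ be the orthogonal projection onto the span of the visible vectors. Call $d\in H_0$ *blind* in the state if its projection onto the span of the hidden vectors has norm at most $\sigma\|d\|$. A blind vector remains blind in every lexicographically later state, and so do its multiples.

**Lemma 9** Fix a state $(t,j)$.

(a) Let $j\le M/3$. For every $y$, the vector $\nabla\varphi(\Pi y)$ is determined by $y$ and the visible vectors. If $y\in Y$ is blind, then $\nabla\varphi(y)=\nabla\varphi(\Pi y)$.

(b) Let $j'=\min\{j+1,M\}$. If $d\ne0$ is blind, then no piece after $B_{t,j'}$ attains the minimum of $\langle d,\cdot\rangle$ over $X$.

**Proof:** (a) Consider any point whose hidden coordinates $a_\tau$ and $b_{\tau,i}$ have absolute value at most $\delta$. This holds for $\Pi y$. It also holds for every blind $y\in Y$, since $5\sigma M\le\delta$.

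At each hidden $b_{\tau,i}$ we have $\chi=p=1$ and $\chi'=0$. So the coefficient of every hidden $v_{\tau,i}$ in Eq. (10) vanishes, and all $q_\tau$ depend only on visible coordinates. Moreover $q_t\le j/M\le1/3$, and $q_\tau=0$ for $\tau>t$. Thus $g_\tau=\psi(a_\tau)=1$ for $\tau>t$, and the coefficient of every hidden $u_\tau$ vanishes as well.

A hidden coordinate could enter a visible coefficient only through $\Psi(a_{t+1})$ in Eq. (11). There it is multiplied by $|\chi'(q_t)|=0$. Both claims follow.

(b) Let $s$ be the center of a piece after $B_{t,j'}$, regarding $x^*$ as a ball of radius zero. We claim that $\Pi s$ is a convex combination of $\Pi s_{t,1},\dots,\Pi s_{t,j'}$. If $s=s_{t,i}$ with $i>j'$, then $\Pi s=\Pi s_{t,j'}$. If $s$ belongs to a later block or $s=x^*$, then

$$\Pi s=\Pi(c_1+\dots+c_t)=\frac1M\sum_{i=1}^M\Pi s_{t,i}$$

and the claim follows from the previous case.

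All centers lie in the span of the $m$ vectors and have norm at most $2$. Replacing a center by its projection therefore changes its inner product with $d$ by at most $2\sigma\|d\|$. Hence, for some $i\le j'$,

$$\langle d,s_{t,i}\rangle\le\langle d,s\rangle+4\sigma\|d\|$$

The radius of $B_{t,i}$ exceeds that of the later piece by at least $5\sigma$. So the minimum of $\langle d,\cdot\rangle$ over $B_{t,i}$ is strictly smaller than its minimum over that piece. ∎

**Theorem 3** There are absolute constants $c,c_0>0$ with the following property. Let $H$ be infinite-dimensional, let $0<\nu\le L$ and $0<R\le D$, and suppose that $K_\nu\ge c_0$. For every method in the sense of Definition 2, there is an instance satisfying (A1)-(A4) on which, with probability at least $0.99$, at least one of the following occurs:

1) the output is not an $\varepsilon$-solution;

2) the method uses at least $cK_\nu^2$ operator rounds and at least $cK_\nu^2K^2$ linear rounds.

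The instance can be chosen as a saddle point problem whose objective has a Lipschitz gradient and is linear in the minimizing variable.

**Proof:** *Choice of parameters.* Identify $H$ with $H_0\times H_0$, where $H_0$ is infinite-dimensional. Put $c_1=605\Lambda$, $c_0=2c_1$ and

$$\kappa=\frac L\nu,\qquad M=\Big\lfloor\frac{K^2}{c_1^2}\Big\rfloor,\qquad T=\Big\lfloor\frac{MR^2}{\kappa^2D^2}\Big\rfloor$$

Since $K\ge K_\nu\ge2c_1$ and $KR/(\kappa D)=K_\nu$, we have $\kappa^2T\le M$ and

$$M\ge\frac{K^2}{2c_1^2},\qquad T\ge2,\qquad T-1\ge\frac{K_\nu^2}{8c_1^2} \tag{14}$$

Rescale Example 1 with $s=D/11$, replacing $C$ by $sC$ and $F$ by $z\mapsto(Ls/\Lambda)F(z/s)$. By Lemmas 6 and 7, the rescaled instance satisfies (A1)-(A4). Gaps are multiplied by $Ls^2/\Lambda$, so a gap larger than $h/5$ becomes larger than $LD^2/(c_1\sqrt M)\ge\varepsilon$. We may therefore argue with the unscaled example and the accuracy $h/5$.

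*Random embedding.* Let $Q$ be the budget of the method, and put

$$n=\big\lceil2m\sigma^{-2}\ln(200m(Q+1))\big\rceil$$

Fix $m$ mutually orthogonal $n$-dimensional subspaces of $H_0$. Draw the $m$ vectors of Example 1 uniformly from their unit spheres, one from each subspace, independently of one another and of the seed.

*A simulated run.* Run the method against the following substitute for the two oracles, beginning in state $(1,0)$.

- In an operator round, the state $(t,j)$ is kept if $j\le M/3$, and becomes $(t+1,0)$ otherwise. A query $(x,y)$ is answered by $(y,\nabla\varphi(\Pi P_Yy)-x)$, where $\Pi$ belongs to the new state.
- In a linear round, the state $(t,j)$ becomes $(t,j')$ with $j'=\min\{j+1,M\}$. Queries are answered as in Example 1, except that all pieces after $B_{t,j'}$ are ignored.

The simulation ends when the method gives its output or the state $(T,0)$ is reached. By Lemma 9(a) and the definition of the centers $s_{t,i}$, every simulated answer depends only on the query and on the vectors visible in the new state.

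Call an evaluation query, or the output, *good* if its $y$-component is blind in the state in which it is issued, that is, before the update. Call a linear query *good* if the $x$-component of its direction is blind in that state.

Fix a state and an index $k$. Whether the $k$-th query is issued in this state, and if so its value, are determined by the seed and the vectors visible in this state. The hidden vectors are independent of these data. Apply Lemma 3 to each hidden vector with threshold $\sigma/\sqrt m$. Conditionally on being issued in this state, the query fails to be good with probability at most $2m\exp(-n\sigma^2/(2m))$. The same bound holds for the output.

Average over the states and take a union bound over at most $Q+1$ items. By the choice of $n$, with probability at least $0.99$ all queries and the output of the simulated run are good.

*Conclusion.* On this event, Lemma 9 shows that every simulated answer is the true answer. By induction over the rounds, the true run agrees with the simulated run until the simulation ends. There are two cases.

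*Case I:* the state $(T,0)$ is reached. Each passage from $t$ to $t+1$ takes one operator round and more than $M/3$ linear rounds. So the method has used at least $T-1$ operator rounds and $(T-1)M/3$ linear rounds. By (14), alternative 2) holds with $c=1/(48c_1^4)$.

*Case II:* the output $(x,y)$ is issued in a state with $t<T$. If it lies outside $C$, it is not a solution of any accuracy. Otherwise $y\in Y$ is blind and all $v_{T,i}$ are hidden, so $q_T=0$. By Lemma 8 its gap exceeds $h/5$. Thus alternative 1) holds.

The probability $0.99$ is taken over the vectors and the seed together. By averaging, some fixed choice of the vectors gives probability at least $0.99$ over the seed alone. ∎

**Remark 2** For $\nu=L$, Theorems 1 and 3 agree up to absolute constants for both kinds of query. For $\nu<L$, Theorems 2 and 3 agree for linear minimizations as soon as $K_\nu\ge c_0$ and $K_\nu^2\ge\log^3(2L/\nu)$. The proof of Theorem 3 also works in any Euclidean space of even dimension at least $2mn$. This number is polynomial in $K$ and logarithmic in the budget $Q$.

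## 4 Conclusions

For Lipschitz variational inequalities with a Minty solution on a bounded closed convex subset of an infinite-dimensional Hilbert space, the wor-case number of linear minimizations needed for a small gap $\varepsilon$ is of order $(LD^2/\varepsilon)^4$. This is the number of extragradient steps multiplied by the cost of one inexact projection. With the tolerances of Theorem 1, the feasible inexact projected extragradient method is therefore optimal on this class, in both evaluations and linear minimizations, among all randomized and parallel methods with a finite query budget. Every positive hypomonotonicity modulus $\nu$ already produces the exponent four, with the exact order $(\nu RD/\varepsilon)^2(LD^2/\varepsilon)^2$ for small $\varepsilon$. A faster method must use further structure, such as quasimonotonicity, low dimension or special geometry of the feasible set.
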